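\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\hbt}{\hat{\bm{\theta}}_n}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\hbpi}{\hat{\bm{\pi}}_n}
\newcommand{\bp}{\bm{\psi}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
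\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Which Z-estimators can be switched in finite sample?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
The switched Z-estimators (SwiZs) of Guerrier, Karemera, Orso and Victoria-Feser \cite{gkov} come out of a short loop: draw $n$ seeds, freeze them, and move the parameter until the simulated sample yields the same estimate as the observed one. The loop runs thousands of times without supervision, so it takes for granted that a system of $p$ nonlinear equations has exactly one solution whatever the seeds are. The finite sample theory in Section 4 of \cite{gkov} requires a second property, called data reduction: the $n$ seeds should act on the estimate only through a $p$-dimensional pivot. In the normal model both properties can be read off the formulas. We ask in which other models they hold, and we answer for independent and identically distributed univariate observations.

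The same equation is used under several names. It defines the implicit bootstrap (\cite{orso}), the reverse sampler for approximate Bayesian computation (\cite{forneron}), the fiducial distribution of a simple functional model (\cite{dawid,tl15}), and Monte Carlo conditioning on a sufficient statistic (\cite{engen,lt05,let}), where data reduction is known as the pivotal condition. In this literature the two properties are hypotheses, to be checked model by model. Apart from group models and monotone scalar problems, the results on unique solvability that we know for such samples concern two parameters, one of which is a scale and can be eliminated. This is the case for the gamma distribution (\cite{iliopoulos,tl18}) and for the power transformations of \cite{let}. Section 7.4 of \cite{let} points out that multiple solutions become an obstacle with more than two statistics.

In Section~\ref{sec:root} we show that the case $n=p$ decides the first question. If the switched equation always has exactly one root when $n=p$, then the same is true for every $n\geq p$. This happens if and only if the model can be parametrized by any $p$ of its quantiles and the derivative of the estimating function satisfies a Chebyshev sign condition. No group is involved and $p$ is arbitrary. For an exponential family with its sufficient statistic, the condition on the model reduces to the natural parameter space being open. The beta family and the polynomial exponential families on a bounded interval qualify; the inverse Gaussian and von Mises families do not.

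In Section~\ref{sec:dr} we show that data reduction is very rare. It is suggested in \cite{gkov} that the existence of a maximum likelihood estimator is essentially enough for it. We prove instead a dichotomy for smooth nondegenerate models, with no assumption on the estimator beyond symmetry. Either the model is a location-scale model after a change of variable, or the only statistics with data reduction are sets of order statistics. Another continuous way of simulating the observations does not help. Among the smooth exponential families that can be switched, with $n>p\geq2$, the sufficient statistic has data reduction only for the normal family and its transforms.

Section~\ref{sec:ex} works out examples, including the Lomax model studied numerically in \cite{gkov}. All proofs are in the Appendix.

\section{Setup}
Let $I\subseteq\R$ be an open interval and $\bT\subseteq\R^p$ a nonempty connected open set. We observe $n$ independent variables with values in $I$ and distribution function $F_{\bt}$, $\bt\in\bT$. They are simulated as
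\[
x_i=g(\bt,u_i),\qquad u_i\sim\mathcal U(0,1),
\]
where $g(\bt,\cdot)$ is the quantile function. We suppose that $g:\bT\times(0,1)\to I$ is continuous, and strictly increasing in $u$. The support may depend on $\bt$, but we require that any $p$ points of $I$ lie in the range of $g(\bt,\cdot)$ for some $\bt$. Other generating mechanisms are considered in Proposition~\ref{prop:mech}.

Our statistics are symmetric and ties have probability zero, so we sort samples and seeds. They then belong to the convex open sets
\[
\Delta_n=\{\x\in I^n:x_1<\dots<x_n\},\qquad U_n=\{\bu\in(0,1)^n:u_1<\dots<u_n\}.
\]
Real functions of one variable act on vectors coordinatewise, as in $g(\bt,\bu)$ and $F_{\bt}(\x)$.

\begin{definition}[SwiZs, \cite{gkov}]\label{def:swizs}
Let $\bp$ be an estimating function with values in $\R^p$, let $\x$ be the observed sample, and let the auxiliary estimator $\hbpi$ solve $\sum_i\bp(x_i,\hbpi)=\mathbf 0$. For fresh seeds $\bu$, a switched Z-estimator is a root $\hbt\in\bT$ of $\sum_i\bp(g(\bt,u_i),\hbpi)=\mathbf 0$.
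\end{definition}

Once the sample is observed, $\T=\bp(\cdot,\hbpi)$ is a fixed function. With $\T_n(\x)=\sum_{i=1}^n\T(x_i)$, the equation to solve is
\begin{equation}\label{eq:switch}
\T_n\big(g(\bt,\bu)\big)=\T_n(\x).
\end{equation}
Throughout, $\T:I\to\R^p$ is continuously differentiable.

\begin{definition}[switchable pair]
The pair $(g,\T)$ is switchable at size $n$ if \eqref{eq:switch} has exactly one root $\hbt(\bu,\x)\in\bT$ for every $(\bu,\x)\in U_n\times\Delta_n$.
\end{definition}

\begin{remark}
For $\bp(x,\bpi)=\T(x)-\bpi$, this says precisely that the SwiZs is always well defined. For a general $\bp$, switchability of the pairs $(g,\bp(\cdot,\bpi))$ makes the SwiZs well defined as soon as a root $\hbpi$ has been found.
\end{remark}

\section{Existence and uniqueness in finite sample}\label{sec:root}
We need one condition on the model and one on the estimating function.

\begin{assumption}[unisolvent model]\label{ass:uni}
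For every $\bu\in U_p$ and $\x\in\Delta_p$ there is exactly one $\bt\in\bT$ such that $g(\bt,\bu)=\x$.
\end{assumption}

\begin{assumption}[Chebyshev derivative]\label{ass:cheb}
The determinant $D(\bs)=\det[\T'(s_1),\dots,\T'(s_p)]$ does not take both signs on $\Delta_p$, and does not vanish identically on any nonempty open subset of $\Delta_p$.
\end{assumption}

The first $p$ sample moments satisfy Assumption~\ref{ass:cheb} on any interval, since $D$ is then a multiple of a Vandermonde determinant.

\begin{theorem}[switchability]\label{thm:main}
The following are equivalent:
\begin{enumerate}
\item $(g,\T)$ is switchable at size $p$;
\item $(g,\T)$ is switchable at every size $n\geq p$;
\item Assumptions~\ref{ass:uni} and~\ref{ass:cheb} hold.
\end{enumerate}
In that case $\hbt$ is continuous on $U_n\times\Delta_n$.
\end{theorem}

The two assumptions do not refer to each other. Any unisolvent model can be combined with any $\T$ satisfying Assumption~\ref{ass:cheb}, even if $\T$ is the score of a different model or has no expectation under $F_{\bt}$. This suits the SwiZs, whose auxiliary estimator is allowed to be inconsistent.

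Uniqueness comes from a count of crossings, of the kind familiar from Chebyshev systems (\cite{karlin}) and unisolvent families (\cite{tornheim}). Two different samples with the same value of $\T_n$ cross at least $p$ times, whereas two quantile functions of the model cross at most $p-1$ times. Existence is the less expected half, because it says that the range of $\bt\mapsto\T_n(g(\bt,\bu))$ does not depend on the seeds. The reason is that the $p$ crossings between the simulated and the observed sample confine the root to a compact set.

\begin{remark}
The size $p$ in the first statement cannot be replaced by a larger one. The model $\mathcal N(0,\theta^2)$, $\theta>0$, with $T(x)=x^2$ is switchable at every $n\geq2$ and not at $n=1$. For a unisolvent model, however, no sample size repairs a change of sign of $D$, as we state next.
\end{remark}

\begin{proposition}[multiple roots]\label{prop:mult}
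If Assumption~\ref{ass:uni} holds and $D$ takes both signs on $\Delta_p$, then for every $n\geq p$ there is a pair $(\bu,\x)\in U_n\times\Delta_n$ for which \eqref{eq:switch} has at least two roots.
\end{proposition}

When $\T_n$ is the sufficient statistic, Assumption~\ref{ass:uni} can be decided without computing a quantile.

\begin{theorem}[exponential families]\label{thm:exp}
Let $F_{\bt}$ have density
\begin{equation}\label{eq:exp}
f_{\bt}(x)=\exp\{\bt^T\T(x)-K(\bt)\}\,\rho(x),\qquad x\in I,
\end{equation}
where $\rho$ is continuous and positive. Let $N=\{\bt:K(\bt)<\infty\}$, and let $\bT$ be the interior of $N$, supposed nonempty. Then $(g,\T)$ is switchable at every size $n\geq p$ if and only if Assumption~\ref{ass:cheb} holds and $N$ is open. If moreover $D$ has no zero in $\Delta_p$, the Jacobian matrix of \eqref{eq:switch} with respect to $\bt$ is invertible for all $\bt$ and $\bu$.
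\end{theorem}

This is a finite sample counterpart of the theorem that the mean of $\T$ parametrizes a steep exponential family (\cite{bn}), with the expectation replaced by an average over arbitrary fixed seeds. Steepness is no longer enough, as Example~\ref{ex:fail} shows.

Theorem~\ref{thm:main} also describes the samples that the SwiZs simulates along the way.

\begin{corollary}[matched samples]\label{cor:prod}
Let Assumptions~\ref{ass:uni} and~\ref{ass:cheb} hold, and let every $g(\bt,\cdot)$ map onto $I$. Fix $\x\in\Delta_n$, $n\geq p$, and put $M=\{\y\in\Delta_n:\T_n(\y)=\T_n(\x)\}$. Then $\bu\mapsto(\hbt,g(\hbt,\bu))$ is a homeomorphism from $U_n$ onto $\bT\times M$. In particular, the SwiZs distribution charges every nonempty open subset of $\bT$, and $M$ is contractible.
\end{corollary}

Such a model exists for every $\T$ satisfying Assumption~\ref{ass:cheb}: take $\rho(x)=\exp\{-x^2-\|\T(x)\|^2\}$ in \eqref{eq:exp}, so that $N=\R^p$. For these statistics we thus obtain, in any dimension, the uniquely solvable transformation that the conditional sampler of \cite{let} requires. We also obtain that $M$ is always contractible. For the first $p$ power sums, with ties allowed, contractibility is a theorem of Arnold, Givental and Kostov (\cite{arnold,givental,kostov}; see \cite{acevedo} for connectedness with other exponents), proved there by Morse theory.

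\section{Data reduction in finite sample}\label{sec:dr}
We turn to the second property. In this section the auxiliary estimator $\hbpi$ is an arbitrary function on $\Delta_n$, with values in an arbitrary set.

\begin{definition}[data reduction]\label{def:dr}
The statistic $\hbpi$ has data reduction if there are a function $\w$ of the seeds and one-to-one maps $G_{\bt}$ on the range of $\w$ such that
\begin{equation}\label{eq:dr}
\hbpi\big(g(\bt,\bu)\big)=G_{\bt}\big(\w(\bu)\big)\qquad\text{for all }\bt\in\bT,\ \bu\in U_n.
\end{equation}
\end{definition}

This is the pivotal condition of \cite{lt05,let}. It is also contained in the framework of \cite{gkov}, where the estimating function is written in terms of $(\bt,\w,\bpi)$, the auxiliary estimator is its unique root, and $\w$ corresponds one-to-one to $\hbt$ for each value of $\hbpi$. Its purpose is the following. Suppose that \eqref{eq:dr} holds and that the equation $G_{\bt}(\w(\bu))=\hbpi(\x)$ always has a unique root. For a measurable set $A$, consider the region $\{\bt:\hbpi(\x)\in G_{\bt}(A)\}$. It contains the root when the fresh seeds have $\w\in A$, and it contains the true parameter when the true seeds have $\w\in A$. Its SwiZs probability and its coverage are therefore both equal to $\Pr(\w\in A)$.

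\begin{assumption}[smooth nondegenerate model]\label{ass:smooth}
\leavevmode
\begin{enumerate}[label=\roman*.]
\item $F_{\bt}(x)$ is infinitely differentiable on $\bT\times I$, with density $f_{\bt}(x)>0$.
\item Let $\xi_{\bt,j}=-(\partial F_{\bt}/\partial\theta_j)/f_{\bt}$. For all $x<y$ in $I$, the vectors $(\xi_{\bt,j}(x),\xi_{\bt,j}(y))$, where $\bt\in\bT$ and $1\leq j\leq p$, span $\R^2$.
\end{enumerate}
\end{assumption}

The number $\xi_{\bt,j}(x)$ is the speed at which a simulated observation located at $x$ moves when $\theta_j$ changes. Part (ii) says that no two observations are forced to move in a fixed proportion. For $p\geq2$ it is implied by the uniqueness half of Assumption~\ref{ass:uni} (see Corollary~\ref{cor:dr}).

\begin{theorem}[location-scale or order statistics]\label{thm:dr}
Under Assumption~\ref{ass:smooth}, exactly one of the following holds.
\begin{enumerate}
\item There is an increasing diffeomorphism $z:I\to\R$ such that
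\[
z\big(g(\bt,u)\big)=\mu(\bt)+\sigma(\bt)\,q(u)
\]
for some functions $\mu$, $\sigma>0$ and $q$. A statistic has data reduction if and only if, on the scale $z$, every increasing affine map permutes its level sets.
\item For every $n$, a statistic has data reduction if and only if it is a one-to-one function of the order statistics $(x_i)_{i\in B}$, for some fixed $B\subseteq\{1,\dots,n\}$.
\end{enumerate}
\end{theorem}

In case 1 all the functions $\xi_{\bt,j}$ lie in the span of $1/z'$ and $z/z'$. To place a model in case 2, it is therefore enough to exhibit three of them that are linearly independent.

\begin{corollary}\label{cor:dr}
Let $p\geq2$ and let Assumption~\ref{ass:smooth} (i) hold. Suppose that $\bt\mapsto g(\bt,\bu)$ is one-to-one for every $\bu\in U_p$. Then Theorem~\ref{thm:dr} applies, and:
\begin{enumerate}[label=\roman*.]
\item case 1 is possible only if $p=2$;
\item in case 2, a continuous $\R^p$-valued statistic with data reduction is a function of at most $p$ order statistics, however large $n$ is;
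\item if the model is an exponential family \eqref{eq:exp} with $(g,\T)$ switchable at size $p$, then case 1 holds if and only if an increasing change of variable turns it into the normal family with unknown mean and variance. For each $n>p$, this is also equivalent to $\T_n$ having data reduction.
\end{enumerate}
\end{corollary}

In any unisolvent model, matching $p$ order statistics gives a unique root and has data reduction, with $\w=(u_i)_{i\in B}$. These estimators are set aside in \cite{gkov} because their estimating functions are not smooth. Theorem~\ref{thm:dr} shows that, outside location-scale models, order statistics are the only ones to which the pivotal argument applies.

The theorem plays for the seeds the role that the Pitman--Koopman--Darmois theorem plays for the observations. Its closest statistical relatives are Lindley's characterization of one-parameter location models (\cite{lindley}) and Fraser's use of groups to reduce the error variable (\cite{fraser}). The main step of the proof, Lemma~\ref{lem:group}, is a global version of Lie's classification of finite-dimensional algebras of vector fields on the line (see \cite{olver}); a topological analogue on the circle is in \cite{giblin}. The last step is close to the characterization of order statistics in measurement theory (see \cite{marichal}), and the identification of the normal family follows the idea of \cite{ferguson}. We prove all the versions that we use.

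\begin{remark}
Theorem~\ref{thm:dr} concerns data reduction, and does not say that every SwiZs interval is inexact in case 2. The interval for the shape of a gamma distribution is exact, because the scale can be eliminated and the remaining equation is monotone (\cite{iliopoulos,tl18}).
\end{remark}

A distribution can be simulated in many ways, and one may hope to recover data reduction with a mechanism other than the quantile function. The next result rules this out.

\begin{proposition}[other generating mechanisms]\label{prop:mech}
Let Assumption~\ref{ass:smooth} (i) hold. Simulate $x_i=\tilde g(\bt,s_i)$ from independent seeds $s_i$ with a common law on any probability space, where $\tilde g$ is continuous in $\bt$, and $\tilde g(\bt,\cdot)$ maps onto $I$ and has distribution $F_{\bt}$. Let $\hbpi$ be continuous and vector-valued. Suppose that for all $a\neq b$ in $I$ there are samples $(a,y_2,\dots,y_n)$ and $(b,y_2,\dots,y_n)$ without ties on which $\hbpi$ takes different values.

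If \eqref{eq:dr} holds for $\tilde g$, for all seeds whose simulated sample has no ties, then $\tilde g(\bt,s)=g(\bt,\beta(s))$ for some function $\beta$, and $\hbpi$ has data reduction in the sense of Definition~\ref{def:dr}.
\end{proposition}

\section{Examples}\label{sec:ex}
We begin with families that have the first property and not the second.

\begin{example}[gamma, beta and polynomial families]
For the gamma family, $\T(x)=(x,\log x)$ and $D(\bs)=1/s_2-1/s_1$. For the beta family, $\T(x)=(\log x,\log(1-x))$ and
\[
D(\bs)=\frac{s_1-s_2}{s_1s_2(1-s_1)(1-s_2)}.
\]
For densities proportional to $\exp(\theta_1x+\dots+\theta_px^p)$ on a bounded interval, $p\geq2$, we have $D(\bs)=p!\prod_{j<k}(s_k-s_j)$. In each case $D$ has no zero in $\Delta_p$ and $N$ is open. By Theorem~\ref{thm:exp}, the SwiZs based on the sufficient statistic exists, is unique and has an invertible Jacobian, for every $n\geq p$, every sample and all seeds. By Theorem~\ref{thm:main}, existence and uniqueness persist if one matches the first $p$ moments instead.

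For a transformed normal family the curve $\T(I)$ is a complete parabola, which is not so here. By Corollary~\ref{cor:dr}, only sets of order statistics have data reduction in these families.
\end{example}

Each condition of Theorem~\ref{thm:exp} can fail while the other holds.

\begin{example}[inverse Gaussian and von Mises]\label{ex:fail}
The inverse Gaussian family has $\T(x)=(x,1/x)$ and $\rho(x)=x^{-3/2}$. It is steep and satisfies Assumption~\ref{ass:cheb}, but $N=\{\theta_1\leq0,\ \theta_2<0\}$ is not open. By Lemma~\ref{lem:exp}, the uniqueness step in the proof of Theorem~\ref{thm:main} applies to all of $N$. Hence, for every $n\geq2$, there is no root in $\bT$ when $\x=g(\bt^\ast,\bu)$ with $\bt^\ast\in N\setminus\bT$.

The von Mises family on $(0,2\pi)$ has $\T(x)=(\cos x,\sin x)$ and $N=\R^2$. It is unisolvent by Lemma~\ref{lem:exp}, but $D(\bs)=\sin(s_2-s_1)$ takes both signs. By Proposition~\ref{prop:mult}, multiple roots occur for every $n\geq2$.
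\end{example}

The last example lies outside exponential families.

\begin{example}[Lomax and extreme value distributions]
The generalized Pareto family on $I=(0,\infty)$ has quantile function
\[
g(\bt,u)=\sigma\int_0^{s}e^{\gamma r}\dd r,\qquad s=-\log(1-u),\quad\sigma>0,\quad\gamma\in\R.
\]
For $u_1<u_2$, the ratio
\[
\frac{g(\bt,u_2)-g(\bt,u_1)}{g(\bt,u_1)}=\frac{\int_{s_1}^{s_2}e^{\gamma(r-s_1)}\dd r}{\int_0^{s_1}e^{\gamma(r-s_1)}\dd r}
\]
increases strictly from $0$ to $\infty$ with $\gamma$, so Assumption~\ref{ass:uni} holds. The Lomax family $F_{\bt}(x)=1-(1+x/b)^{-q}$ is the half $\gamma=1/q>0$. The two components of its score have derivatives in $x$ proportional to $(b+x)^{-1}$ and $(b+x)^{-2}$, so the score satisfies Assumption~\ref{ass:cheb} at every parameter value.

Take a sample of size $n\geq2$ for which the Lomax likelihood equations have a root. By Theorem~\ref{thm:main}, the switched equation has exactly one generalized Pareto root for all seeds. The sample can be written $g(\bt,\bu)$ with $\gamma<0$ and $\sigma$ large. By continuity, the root then has $\gamma<0$ on a neighbourhood of $\bu$. Thus the Lomax SwiZs never has two values, but it fails to exist with positive probability for every such sample. Allowing $\gamma\leq0$ removes the defect.

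The speeds associated with $q$ are proportional to $(b+x)\log(1+x/b)$. Their second derivatives $1/(b+x)$, $b>0$, are linearly independent, so the Lomax family is in case 2 of Theorem~\ref{thm:dr}.

Adding a location parameter and taking $s=-\log(-\log u)$ gives the generalized extreme value family, with $I=\R$ and $p=3$. The same argument, applied to the ratio of two consecutive spacings, shows that it is unisolvent. Matching three sample moments therefore always gives exactly one root, although the third population moment is infinite for $\gamma\geq1/3$.
\end{example}

\appendix
\section{Technical results}
We use three standard facts (see \cite[Chapter 1]{deimling}). A continuous injection from an open subset of $\R^k$ into $\R^k$ is an open map (invariance of domain). If the domain is connected, such an injection has the same local degree, $+1$ or $-1$, at every point; for a $\mathcal C^1$ map, the local degree is the sign of the Jacobian wherever the Jacobian is nonzero. Finally, the Brouwer degree is stable under small uniform perturbations.

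\begin{lemma}[independent chords]\label{lem:chord}
Let Assumption~\ref{ass:cheb} hold. Let $m_1,\dots,m_p$ be nonnegative step functions with compact support in $I$ and positive integrals, such that $\{m_j>0\}$ lies to the left of $\{m_{j+1}>0\}$. Then the vectors $\int\T'm_j$ are linearly independent. In particular, $\T$ is one-to-one, and for $\bc\neq\mathbf 0$ the function $\bc^T\T$ takes no value more than $p$ times.
\end{lemma}
\begin{proof}
The determinant of the vectors is $\int_{\Delta_p}D(\bs)\prod_jm_j(s_j)\dd\bs$. The product is positive on an open box, so the integral is nonzero. Indicators of consecutive intervals show that, for $a_0<\dots<a_p$, the chords $\T(a_j)-\T(a_{j-1})$ form a basis. Their sum is therefore nonzero, and they cannot all be orthogonal to $\bc$.
\end{proof}

\begin{lemma}[alternation]\label{lem:alt}
Let Assumption~\ref{ass:cheb} hold. If $\x\neq\y$ in $\Delta_n$ and $\T_n(\x)=\T_n(\y)$, there are indices $i_0<\dots<i_p$ along which $y_i-x_i$ is nonzero and alternates in sign. In particular, $\T_p$ is one-to-one on $\Delta_p$.
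\end{lemma}
\begin{proof}
Discard the indices with $x_i=y_i$, and divide the others into maximal runs on which $y_i-x_i$ has constant sign. We must show that the number $r$ of runs exceeds $p$.

Let $J_i$ be the open interval between $x_i$ and $y_i$. If $i<k$ carry opposite signs, $J_i$ lies to the left of $J_k$, because either $x_i<y_i<y_k<x_k$ or $y_i<x_i<x_k<y_k$. Let $m_j$ be the sum of the indicators of the $J_i$ over the $j$th run. The sets $\{m_j>0\}$ are then ordered from left to right, and
\[
\mathbf 0=\T_n(\y)-\T_n(\x)=\sum_{j=1}^r\pm\int\T'm_j .
\]
If $r\leq p$, cut $m_1$ into $p-r+1$ consecutive pieces with positive integrals. The display becomes a linear relation that contradicts Lemma~\ref{lem:chord}.
\end{proof}

\begin{lemma}[compactness]\label{lem:comp}
Let Assumption~\ref{ass:uni} hold. Then $E(\bt,\vt)=(g(\bt,\vt),\vt)$ is a homeomorphism from $\bT\times U_p$ onto $\Delta_p\times U_p$.

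Moreover, let $(\bv^k,\y^k)\to(\bv,\y)$ in $U_{p+1}\times\Delta_{p+1}$, with coordinates numbered from $0$ to $p$, and let $\epsilon_0,\dots,\epsilon_p\in\{-1,1\}$ alternate. If $\epsilon_j\{g(\bt_k,v^k_j)-y^k_j\}\geq0$ for all $j$ and $k$, then a subsequence of $(\bt_k)$ converges in $\bT$.
\end{lemma}
\begin{proof}
The map $E$ is a continuous bijection between open subsets of $\R^{2p}$, hence a homeomorphism.

Choose $\delta>0$ such that the intervals $[v_j-2\delta,v_j+2\delta]$ are disjoint subsets of $(0,1)$ and the intervals $[y_j-2\delta,y_j+2\delta]$ are disjoint subsets of $I$. Put
\[
V_j=v_j+\epsilon_j[\delta,2\delta],\qquad Y_j=y_j-\epsilon_j[\delta,2\delta].
\]
Let $\lambda$ be a continuous strictly increasing function on $[\min V_0,\max V_p]$ that maps each $V_j$ onto $Y_j$. Take $k$ so large that $|v_j^k-v_j|<\delta$ and $|y_j^k-y_j|<\delta$ for all $j$. If $\epsilon_j=1$ and $t\in V_j$, then
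\[
g(\bt_k,t)>g(\bt_k,v_j^k)\geq y_j^k>\lambda(t).
\]
If $\epsilon_j=-1$, the inequalities are reversed. Hence $g(\bt_k,\cdot)-\lambda$ has a zero $t^k_j$ in each gap $[\max V_{j-1},\min V_j]$, $1\leq j\leq p$. The gaps are disjoint and do not depend on $k$, so their product $H$ is a compact subset of $U_p$. Thus $(\bt_k,\vt^k)$ stays in the compact set $E^{-1}\{(\lambda(\vt),\vt):\vt\in H\}$.
\end{proof}

\begin{lemma}[quantiles of an exponential family]\label{lem:exp}
In the family \eqref{eq:exp}, suppose that for every $\bc\neq\mathbf 0$ the function $\bc^T\T$ takes no value more than $p$ times. Then, for $\bt\neq\bt'$ in $N$, the functions $F_{\bt}$ and $F_{\bt'}$ agree at no more than $p-1$ points of $I$. Moreover, Assumption~\ref{ass:uni} holds if and only if $N$ is open.
\end{lemma}
\begin{proof}
Fix $\x\in\Delta_p$, and define $\Phi:N\to U_p$ by $\Phi(\bt)=F_{\bt}(\x)$. Assumption~\ref{ass:uni} says that $\Phi$ maps $\bT$ bijectively onto $U_p$, for every $\x$. Let $J_0,\dots,J_p$ be the open intervals into which $\x$ cuts $I$, and write $P_{\bt}$ for the law with density $f_{\bt}$. The mean value theorem for integrals gives
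\begin{equation}\label{eq:mvt}
f_{\bt}/f_{\bt'}\ \text{ takes the value }\ P_{\bt}(J_j)/P_{\bt'}(J_j)\ \text{ somewhere in }J_j .
\end{equation}
If $\Phi(\bt)=\Phi(\bt')$, the ratio equals $1$ at $p+1$ points, so $\bt=\bt'$. This proves the first claim. If $N$ is not open, it also shows that $\Phi(\bT)$ misses $\Phi(\bt^\ast)$ for $\bt^\ast\in N\setminus\bT$.

Now let $N$ be open. The set $\Phi(\bT)$ is open by invariance of domain and $U_p$ is connected, so it suffices to show that $\Phi(\bT)$ is closed in $U_p$. Let $\Phi(\bt_k)\to\bu\in U_p$. Write
\[
\ell_k=\log(f_{\bt_k}/f_{\bt_1})=\ba_k^T\T-b_k,\qquad r_k=\|(\ba_k,b_k)\|.
\]
The probabilities $P_{\bt_k}(J_j)$ are bounded away from zero. By \eqref{eq:mvt}, there is a constant $C$ such that every $\ell_k$ exceeds $-C$ somewhere in every $J_j$.

Suppose that $(r_k)$ is unbounded. Along a subsequence, $r_k\to\infty$ and $\ell_k/r_k\to\ell=\ba^T\T-b$ with $(\ba,b)\neq\mathbf 0$. Since $\int e^{\ell_k}f_{\bt_1}=1$, Fatou's lemma gives $\ell\leq0$. The function $\ell$ has finitely many zeros, so each $J_j$ contains a point at which $\ell_k\to-\infty$. For large $k$, the nonconstant function $\ell_k$ then takes the value $-C$ in each of the $p+1$ intervals, a contradiction.

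Hence $\bt_k$ and $K(\bt_k)$ are bounded. By Fatou's lemma again, a limit point $\bt^\ast$ of $(\bt_k)$ belongs to $N=\bT$. Continuity gives $\Phi(\bt^\ast)=\bu$.
\end{proof}

Under Assumption~\ref{ass:smooth}, the map $h_{\bt,\bt'}=g(\bt,F_{\bt'}(\cdot))$ is a smooth increasing diffeomorphism of $I$, with inverse $h_{\bt',\bt}$. It sends an observation simulated at $\bt'$ to the one simulated at $\bt$ from the same seed. Let $\Gamma$ be the group generated by these maps.

\begin{lemma}[the group of a model]\label{lem:group}
Under Assumption~\ref{ass:smooth}, either $\Gamma$ acts transitively on $\Delta_k$ for every $k$, or there is an increasing diffeomorphism $z:I\to\R$ such that $z\circ\Gamma\circ z^{-1}$ is the group of increasing affine maps.
\end{lemma}
\begin{proof}
\textit{1. Velocities.} Call a path a family $\gamma_t\in\Gamma$, defined for $t$ near $0$, with $\gamma_0$ the identity and $(t,x)\mapsto\gamma_t(x)$ smooth. Let $L$ be the set of velocities $\xi=\partial_t\gamma_t|_{t=0}$ of paths. Composing paths and rescaling time shows that $L$ is a vector space. It contains the $\xi_{\bt,j}$. For $h\in\Gamma$, the path $h^{-1}\circ\gamma_t\circ h$ shows that $L$ is stable under $\xi\mapsto h^\ast\xi=(\xi\circ h)/h'$.

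Call $\x\in\Delta_k$ free if the evaluation $\xi\mapsto\xi(\x)$ maps $L$ onto $\R^k$. By the stability of $L$, the set of free points is $\Gamma$-invariant. If $\x$ is free, there are paths $\gamma^1,\dots,\gamma^k$ such that $\vt\mapsto\gamma^1_{t_1}\circ\dots\circ\gamma^k_{t_k}(\x)$ has an invertible derivative at $\mathbf 0$. The orbit of $\x$ is then a neighbourhood of $\x$. So if all points of the connected set $\Delta_k$ are free, $\Gamma$ is transitive on it.

If this happens for every $k$, we are done. Otherwise let $d$ be the largest $k$ for which it happens. Assumption~\ref{ass:smooth} (ii) gives $d\geq2$.

\textit{2. A nonzero element of $L$ has at most $d-1$ zeros.} At a point $\y\in\Delta_{d+1}$ that is not free, a nontrivial relation $\sum_ic_i\xi(y_i)=0$ holds on $L$. Every $c_i$ is nonzero, because all points of $\Delta_d$ are free. An element of $L$ that vanishes at $d$ coordinates of such a point therefore vanishes at the remaining one. Fix one such $\y$.

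Suppose that $\xi\neq0$ has at least $d$ zeros, and let $J$ be a component of $\{\xi\neq0\}$. Since $d\geq2$, we can choose zeros $a_1<\dots<a_d$ that include the endpoints of $J$ lying in $I$. Let $j$ of them lie to the left of $J$. By transitivity on $\Delta_d$, some $h\in\Gamma$ maps the coordinates of $\y$ other than $y_{j+1}$ to $a_1,\dots,a_d$. Then $h(y_{j+1})\in J$. As $h(\y)$ is not free, $\xi$ vanishes at $h(y_{j+1})$, a contradiction.

It follows that $\dim L=d$, so $L$ is closed under pointwise limits. Differentiating $\gamma_t^\ast\eta$ at $t=0$ shows that $[\xi,\eta]=\xi\eta'-\xi'\eta$ belongs to $L$ for all $\xi,\eta\in L$.

\textit{3. Completeness.} Take paths whose velocities $\xi_1,\dots,\xi_d$ form a basis of $L$, and put $\gamma_{\vt}=\gamma^1_{t_1}\circ\dots\circ\gamma^d_{t_d}$. The function $(\partial_{t_j}\gamma_{\vt})\circ\gamma_{\vt}^{-1}$ is the velocity of the path $s\mapsto\gamma_{\vt+s\mathbf e_j}\circ\gamma_{\vt}^{-1}$. It therefore equals $\sum_lA_{lj}(\vt)\xi_l$ for some matrix $A(\vt)$. Evaluation at $d$ points shows that $A$ is smooth, and $A(\mathbf 0)$ is the identity.

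Given $\xi=\sum_lc_l\xi_l$, solve $\dot\vt=A(\vt)^{-1}\bc$, $\vt(0)=\mathbf 0$, for $|s|<\varepsilon$. For every $x\in I$, the curve $s\mapsto\gamma_{\vt(s)}(x)$ solves $\dot y=\xi(y)$ with $y(0)=x$. Since $\varepsilon$ does not depend on $x$, the solutions exist for all times. A solution that starts in a component of $\{\xi\neq0\}$ stays there. Hence a primitive of $1/\xi$ maps each such component onto $\R$.

\textit{4. We have $d=2$.} Fix $d-2$ points of $I$, let $\Omega$ be their complement in $I$, and let $L_0$ be the subspace of $L$ that vanishes at these points. It has dimension two, is closed under the bracket, and has no common zero in $\Omega$. The bracket of a basis of $L_0$ is nonzero, since otherwise the two functions would be proportional on an interval, contrary to step 2. So $L_0$ has a basis with
\[
\xi\eta'-\xi'\eta=\xi .
\]
Suppose that $\xi(a)=0$ for some $a\in\Omega$. Then $\eta(a)\neq0$, and the linear equation $\xi'=\xi(\eta'-1)/\eta$ forces $\xi$ to vanish near $a$, contrary to step 2. Thus $\{\xi\neq0\}=\Omega$.

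On $\Omega$, the function $z=\eta/\xi$ satisfies $z'=1/\xi$. By step 3 it maps each of the $d-1$ components of $\Omega$ onto $\R$. So $\eta$ has at least $(d-2)+(d-1)$ zeros, and step 2 gives $d=2$.

\textit{5. Conclusion.} Now $\Omega=I$ and $z:I\to\R$ is a diffeomorphism, increasing after a change of sign of $\xi$ if needed. For $h\in\Gamma$ we have $h^\ast\xi=(\alpha+\beta z)\xi$ for some constants $\alpha,\beta$. This function has no zero, so $\beta=0$. It follows that $(z\circ h)'=z'/\alpha$, so $z\circ h\circ z^{-1}$ is affine. All increasing affine maps arise, because $\Gamma$ is transitive on $\Delta_2$.
\end{proof}

\begin{lemma}[invariant partitions]\label{lem:order}
Let a group of increasing bijections of $I$ act transitively on every $\Delta_k$. If it preserves an equivalence relation $\sim$ on $\Delta_n$, there is a set $B\subseteq\{1,\dots,n\}$ such that $\x\sim\y$ if and only if $x_i=y_i$ for all $i\in B$.
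\end{lemma}
\begin{proof}
By transitivity, whether $\x\sim\y$ depends only on the order pattern of the $2n$ coordinates, ties included. Call $i$ idle if some two equivalent points differ in coordinate $i$ and in no other. Any two points that differ only in an idle coordinate are then equivalent. Let $B$ be the set of indices that are not idle.

Suppose that $\x$ and $\y$ agree on $B$. Replace $x_i$ by $\max(x_i,y_i)$ successively for $i=n,\dots,1$. Each step stays in $\Delta_n$ and changes at most one coordinate, which is idle. The same procedure takes $\y$ to the same point, so $\x\sim\y$.

Conversely, let $\x\sim\y$. After moving the idle coordinates of $\y$ slightly, we may suppose that none of them is a coordinate of $\x$. Let $i\in B$. If $x_i$ were not a coordinate of $\y$, a small change of $x_i$ would preserve the order pattern. The new point would be equivalent to $\y$, hence to $\x$, and $i$ would be idle. Thus $\{x_i:i\in B\}\subseteq\{y_i:i\in B\}$. These sets have the same size and both vectors are increasing, so $\x$ and $\y$ agree on $B$.
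\end{proof}

\section{Finite sample}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Statement 2 contains statement 1. We show that 1 implies 3, and then that 3 implies 2.

\textit{(1 implies 3).} Let $\x\in\Delta_p$ and write $\x=g(\bt_1,\bu)$. By uniqueness of the root, $\bt\mapsto\T_p(g(\bt,\bu))$ is one-to-one. Hence $\bt\mapsto g(\bt,\bu)$ is one-to-one, its image is an open neighbourhood of $\x$, and $\T_p$ is one-to-one on this image. So $\T_p$ is locally injective on the connected set $\Delta_p$, and its local degree is constant. Its Jacobian is $D$, which therefore cannot take both signs. If $D$ vanished on a nonempty open set, the image of this set would be open by invariance of domain and null by Sard's theorem. This proves Assumption~\ref{ass:cheb}.

By Lemma~\ref{lem:alt}, equation \eqref{eq:switch} with $n=p$ is now equivalent to $g(\bt,\bu)=\x$. This gives Assumption~\ref{ass:uni}.

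\textit{(3 implies 2).} For $n=p$, the same equivalence gives a unique root, which is continuous by the first part of Lemma~\ref{lem:comp}. Let $n>p$.

\textit{Uniqueness.} Let $\bt\neq\bt'$ be two roots. The samples $g(\bt,\bu)$ and $g(\bt',\bu)$ are different by Assumption~\ref{ass:uni}, and they have the same value of $\T_n$. By Lemma~\ref{lem:alt}, the function $g(\bt,\cdot)-g(\bt',\cdot)$ alternates in sign at $p+1$ seeds. It thus has $p$ distinct zeros, contrary to Assumption~\ref{ass:uni}.

\textit{Limits of roots.} Let $(\bu^k,\x^k)\to(\bu,\x)$ in $U_n\times\Delta_n$, and let $\bt_k$ be a root for $(\bu^k,\x^k)$. By Lemma~\ref{lem:alt}, the vector $g(\bt_k,\bu^k)-\x^k$ either vanishes or alternates in sign along $p+1$ indices. In both cases there are indices $i_0<\dots<i_p$ and alternating signs $\epsilon_j$ with $\epsilon_j\{g(\bt_k,u^k_{i_j})-x^k_{i_j}\}\geq0$. Along a subsequence, the indices and signs are constant. By Lemma~\ref{lem:comp}, a further subsequence of $(\bt_k)$ converges in $\bT$, and its limit is a root for $(\bu,\x)$.

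\textit{Existence.} Fix $\bu$, and let $X$ be the set of $\x\in\Delta_n$ for which a root exists. It contains every $g(\bt,\bu)$, and it is closed in $\Delta_n$ by the previous step. The map $\tau(\bt)=\T_n(g(\bt,\bu))$ is continuous and one-to-one, so $\tau(\bT)$ is open. Hence $X=\T_n^{-1}(\tau(\bT))$ is also open. Since $\Delta_n$ is connected, $X=\Delta_n$.

Continuity of $\hbt$ follows from uniqueness and the step on limits of roots.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:mult}}]
Fix $\bv\in U_p$, and let $e:\Delta_p\to\bT$ be the inverse of the homeomorphism $\bt\mapsto g(\bt,\bv)$. Choose $\bu^k\in U_n$ converging to $(v_1,\dots,v_1,v_2,\dots,v_p)$. The maps $\tau_k(\y)=\T_n(g(e(\y),\bu^k))$ converge locally uniformly on $\Delta_p$ to
\[
\tau(\y)=(n-p+1)\T(y_1)+\T(y_2)+\dots+\T(y_p),
\]
whose Jacobian is $(n-p+1)D(\y)$. Take a small ball around a point where $D>0$ and another around a point where $D<0$. On these balls $\tau$ has degrees $+1$ and $-1$ over the images of the centres, and so has $\tau_k$ for large $k$. Since $\Delta_p$ is connected, $\tau_k$ is not one-to-one. If $\tau_k(\y)=\tau_k(\y')$ with $\y\neq\y'$, then $e(\y)$ and $e(\y')$ are two roots for the seeds $\bu^k$ and the sample $g(e(\y),\bu^k)$.
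\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exp}}]
Under Assumption~\ref{ass:cheb}, Lemmas~\ref{lem:chord} and~\ref{lem:exp} show that Assumption~\ref{ass:uni} holds if and only if $N$ is open. The equivalence follows from Theorem~\ref{thm:main}.

Put $\bm\xi=-\nabla_{\bt}F_{\bt}/f_{\bt}$ and $\y=g(\bt,\bu)$. The Jacobian matrix is $\sum_i\T'(y_i)\bm\xi(y_i)^T$. By the Cauchy--Binet formula its determinant is
\[
\sum_{i_1<\dots<i_p}D(y_{i_1},\dots,y_{i_p})\,\det[\bm\xi(y_{i_1}),\dots,\bm\xi(y_{i_p})].
\]
We have $\nabla_{\bt}F_{\bt}(x)=\int_{s<x}\{\T(s)-\mathbb E_{\bt}\T\}f_{\bt}(s)\dd s$. If $\bc^T\bm\xi$ has $p$ zeros, then $\bc^T(\T-\mathbb E_{\bt}\T)f_{\bt}$ has integral zero on each of the $p+1$ intervals that they determine. It then vanishes somewhere in each, so $\bc=\mathbf 0$ by Lemma~\ref{lem:chord}. The second determinant in the sum therefore has no zero on $\Delta_p$, and has constant sign there. If $D$ has no zero either, all terms have the same strict sign.
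\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:prod}}]
The map is continuous by Theorem~\ref{thm:main}. For $(\bt,\y)\in\bT\times M$, the unique root for the seeds $F_{\bt}(\y)$ is $\bt$. So the continuous map $(\bt,\y)\mapsto F_{\bt}(\y)$ is its inverse. The seeds have a positive density on $U_n$, which gives the statement on open sets. Finally, $M$ is homeomorphic to a retract of the convex set $U_n$, hence contractible.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dr}}]
Write $\x\sim\y$ if $\hbpi(\x)=\hbpi(\y)$. We claim that data reduction is equivalent to the invariance of $\sim$ under $\Gamma$.

Suppose that \eqref{eq:dr} holds and $\x\sim\y$. Since $G_{\bt'}$ is one-to-one, $\w(F_{\bt'}(\x))=\w(F_{\bt'}(\y))$. Applying $G_{\bt}$ gives $h_{\bt,\bt'}(\x)\sim h_{\bt,\bt'}(\y)$. Conversely, suppose that $\sim$ is invariant. Fix $\bt_1$ and put $\w(\bu)=\hbpi(g(\bt_1,\bu))$. Then $\w(\bu)=\w(\bv)$ if and only if $g(\bt,\bu)\sim g(\bt,\bv)$, so \eqref{eq:dr} defines a one-to-one map $G_{\bt}$.

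Now apply Lemma~\ref{lem:group}. If $\Gamma$ is transitive on every $\Delta_k$, Lemma~\ref{lem:order} gives the ``only if'' part of case 2. The ``if'' part holds with $\w=(u_i)_{i\in B}$. Otherwise each $z\circ h_{\bt,\bt_1}\circ z^{-1}$ is affine, which gives the representation in case 1 with $q=z\circ g(\bt_1,\cdot)$. The description of the statistics in case 1 is then the claim above.

The two cases exclude each other, because in case 1 the statistic $z(x_1)+z(x_2)$ has data reduction for $n=2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:dr}}]
Given $x<y$, choose $\x\in\Delta_p$ having both as coordinates. The map $\bt\mapsto F_{\bt}(\x)$ is one-to-one, so its image is open. The image of $\bt\mapsto(F_{\bt}(x),F_{\bt}(y))$ is then open in $\R^2$. By Sard's theorem this map has rank two somewhere, which proves Assumption~\ref{ass:smooth} (ii).

\textit{(i).} In case 1, $\bt\mapsto(\mu(\bt),\sigma(\bt))$ is a continuous injection. Invariance of domain gives $p\leq2$.

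\textit{(ii).} Hold the coordinates outside $B$ fixed. The statistic becomes a continuous injection from an open subset of $\R^{|B|}$ into $\R^p$, so $|B|\leq p$.

\textit{(iii).} By Theorem~\ref{thm:main} and Lemma~\ref{lem:chord}, $\T$ is one-to-one, so $\T_n$ depends on every order statistic. For $n>p$, part (ii) shows that $\T_n$ can have data reduction only in case 1.

Suppose that case 1 holds, and work on the scale $z$. By Assumption~\ref{ass:uni}, every location and every scale occur. Let $\ell$ be the log-density of one member, and let $V$ be the three-dimensional span of $1,T_1,T_2$. This space is also spanned by $1$ and the log-likelihood ratios. It is therefore invariant under increasing affine substitutions, and it contains every $\ell(az+b)-\ell(z)$ with $a>0$. Differentiating in $b$ and $a$ shows that $V$ is stable under $\partial=\mathrm d/\mathrm dz$, and that it contains $\ell'$ and $z\ell'$.

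Conjugation by a dilation turns the operator $\partial$ on $V$ into $2\partial$, so $\partial$ is nilpotent on $V$. Hence $V$ is the space of polynomials of degree at most two. Since both $\ell'$ and $z\ell'$ belong to $V$, the function $\ell'$ is affine, and the family is normal.

Conversely, a transformed normal family is in case 1. Its statistic $\T_n$ is a one-to-one function of the mean and variance of the $z(x_i)$, and affine maps permute the level sets of this pair. So $\T_n$ has data reduction.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:mech}}]
Suppose that $\tilde g(\bt,s)=\tilde g(\bt,s')$, while $a=\tilde g(\bt',s)$ and $b=\tilde g(\bt',s')$ differ. The vectors $(y_2,\dots,y_n)$ that separate $a$ from $b$ as in the statement form a nonempty open set. Draw $s_2,\dots,s_n$ at random. With positive probability $(\tilde g(\bt',s_i))_{i\geq2}$ lies in this set, and almost surely the seeds $(s,s_2,\dots,s_n)$ produce no ties at $\bt$. Fix an outcome with both properties.

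The seeds $(s,s_2,\dots,s_n)$ and $(s',s_2,\dots,s_n)$ give the same sample at $\bt$, so they have the same $\w$. They must then give the same value of $\hbpi$ at $\bt'$, a contradiction.

Thus $\tilde g(\bt,s)-\tilde g(\bt,s')$ vanishes for all $\bt$ or for none. It is continuous on the connected set $\bT$, so its sign does not depend on $\bt$. Hence
\[
\beta(s)=F_{\bt}\big(\tilde g(\bt,s)\big)=\Pr\{s':\tilde g(\bt,s')\leq\tilde g(\bt,s)\}
\]
does not depend on $\bt$ either, and $\tilde g(\bt,s)=g(\bt,\beta(s))$. The function $\beta$ maps onto $(0,1)$. Composing $\w$ with a right inverse of $\beta$ in each coordinate gives \eqref{eq:dr} for $g$.
\end{proof}

\end{document}
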